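# Fair Aggregation of Crowdsourced Labels without Randomization: Sharp Thresholds under Demographic Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

The votes of a crowd take finitely many values, so the most accurate aggregation rule satisfying demographic parity generally tosses a coin. Two tasks from the same group with identical votes may then receive different labels. We determine when this coin can be removed, in the one-coin model with $R$ annotators whose skills are drawn independently. Exact parity forces a deterministic rule to be constant, but $\varepsilon$-fairness undergoes a sharp transition at $\log_2(1/\varepsilon)\sim 2^{R+1}$. For larger tolerances, a deterministic rule matches the optimal randomized risk up to an exponentially small term. For smaller ones, only constant rules are fair. For monotone rules, optimal accuracy is lost at $\log_2(1/\varepsilon)\sim(2-\lambda)\binom{R}{\lfloor R/2\rfloor}$, where $\lambda$ is explicit in terms of the ground-truth prevalences and the lowest skill in the smaller group. For weighted majority votes, the critical order is $R^2$.

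## 1 Introduction

Label aggregation turns the noisy votes of several annotators into one label. When tasks carry a sensitive feature, one may also ask that both groups receive positive labels at nearly the same rate. Singer et al. (2026) characterize the most accurate rule under this constraint and implement it as *FairCrowd*. Because votes are discrete, their rule randomizes on the vote profiles that lie on its decision boundary.

A randomized label cannot be explained by the votes alone, which is a drawback when labels are audited or contested. We therefore ask: *how fair can a crowd be without a coin, and at what cost in accuracy?*

Rounding the coin changes the fairness gap by at most the probability of a profile, which is exponentially small in the crowd size $R$. Doing better is a number partitioning problem on the $2^{R+1}$ profile probabilities of the two groups. These numbers are functions of only $2R$ skills, so results on partitioning independent numbers do not apply.

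**Contributions.**

- *Arbitrary rules:* We locate the exact threshold, which is doubly exponential in $R$. Determinism is asymptotically free on one side of it and leaves only constant rules on the other (Theorem 3.1).
- *Monotone rules:* We find the exact threshold for optimal accuracy when a positive vote may never count against a task. It depends on the unfairness of the ground truth (Theorem 3.2).
- *Weighted majority votes:* We show that the critical tolerance is $2^{-\Theta(R^2)}$ (Theorem 3.3).

### 1.1 Related work

**Fairness and randomization.** Randomization is unnecessary for atomless inputs (Dvoretzky et al., 1951), and the optimal fair classifier of Denis et al. (2024) is deterministic under a continuity assumption. Agarwal and Deshpande (2022) give a discrete example where randomization strictly helps. Cotter et al. (2019) derandomize by hashing, and Noarov and Roth (2026) handle atoms in multicalibration. Rounding and hashing arguments of this kind lose an amount polynomial in the masses of the atoms. Here every atom has mass $e^{-\Theta(R)}$, so they stop at singly exponential tolerances.

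**Partitioning and bit extraction.** Optimal partitions of independent numbers are well understood (Karmarkar et al., 1986; Borgs et al., 2001). The closest work on product measures is by Näslund and Russell (2000), who extract one bit from identical coins of known bias. They prove that for almost every bias, the optimal output bias decays faster than any exponential. We treat heterogeneous coins, identify the exact rate, and also impose accuracy and monotonicity.

**Techniques.** Averaging over a parameter to control near-coincidences goes back to Kaufman (1968) and Solomyak (1995). From Shmerkin (2014) we borrow the idea of convolving a measure that carries almost all the entropy with one that has some Fourier decay. Our count of monotone rules refines that of Kleitman (1969) using the method of Kleitman and Winston (1982). Comparing biased measures through lexicographic families follows Ellis et al. (2019).

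## 2 Problem Setting

A task has a label $Y\in\{0,1\}$, a sensitive feature $A\in\{0,1\}$, and no other features. Write $\pi_a=\mathbb P(A=a)$, $\theta_a=\mathbb P(Y=1\mid A=a)$ and $\Delta=|\theta_1-\theta_0|$. The groups are numbered so that $0<\pi_0\le\pi_1$.

Given $Y$ and $A=a$, the $R$ votes are independent, and vote $r$ is correct with probability $p_r(a)$. A *profile* is a vector $w\in\{0,1\}^R$ of votes. Its *level* $|w|$ is its number of ones, and $\bar w$ is its complement. Its probability in group $a$ is

$$m_a(w)=\theta_aP_{p(a)}(w)+(1-\theta_a)P_{p(a)}(\bar w),\qquad P_p(w)=\prod_rp_r^{w_r}(1-p_r)^{1-w_r}.$$

A *rule* is a pair of functions $f_0,f_1:\{0,1\}^R\to[0,1]$. It outputs $\hat Y=1$ with probability $f_A(w)$, and its risk is $\mathbb P(\hat Y\ne Y)$. With $m_a(f)=\sum_wf(w)m_a(w)$, it is *$\varepsilon$-fair* if

$$\Delta_{\rm DP}(\hat Y)=|m_1(f_1)-m_0(f_0)|\le\varepsilon .$$

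**Assumption 2.1.** We have $\theta_0,\theta_1\notin\{0,\frac12,1\}$. The skills $p_r(a)$, for $r\ge1$ and $a\in\{0,1\}$, are independent, with $p_r(a)\sim\mathcal K_a$. Each $\mathcal K_a$ is supported in $[\frac12,1]$ and has a density whose total variation on $\mathbb R$ is at most $B$.

The assumption holds throughout. Skills are drawn once and are known to the designer of the rule. We write $\mathbf P,\mathbf E$ for their randomness. *Eventually* means $\mathbf P$-almost surely for all large $R$. Positive constants $c,C$ may change from line to line and depend only on the model and on the fixed parameters of each statement.

A rule is *deterministic* (det) if $f_0,f_1$ are Boolean. It is *monotone* (mon) if they are also nondecreasing. It is a *weighted majority vote* (wmv) if each has the form $\mathbb I\{\sum_rc_rw_r\ge t\}$ with $c_r\ge0$. All three classes contain the *constant rules* $\hat Y\equiv0$ and $\hat Y\equiv1$.

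**Definition 2.2 (Price of determinism).** Let $\mathcal R^{\mathcal C}(\varepsilon)$ be the least risk of an $\varepsilon$-fair rule in the class $\mathcal C$, and $\mathcal R^\star(\varepsilon)$ the least risk of any $\varepsilon$-fair rule. The price of $\mathcal C$ is $\Gamma^{\mathcal C}(\varepsilon)=\mathcal R^{\mathcal C}(\varepsilon)-\mathcal R^\star(\varepsilon)$.

The benchmark $\mathcal R^\star$ is the value of the problem solved in Theorem 4.1 of Singer et al. (2026). Simple rounding gives the following (Appendix A).

**Lemma 2.3.** There is $c_0>0$ such that, eventually, $\max_{a,w}m_a(w)\le e^{-c_0R}$ and, for all $\varepsilon\ge0$,

$$\pi_0(\Delta-\varepsilon)_+\le\mathcal R^\star(\varepsilon)\le\pi_0(\Delta-\varepsilon)_++e^{-cR}.$$

If $\varepsilon\ge e^{-c_0R}$, some $\varepsilon$-fair weighted majority vote satisfies the same upper bound.

**Exact parity needs the coin.** For every $R$, almost surely, the constant rules are the only deterministic rules with zero gap (Lemma B.2). Both have risk strictly above $\pi_0\Delta$, since $\mathbb P(Y=1)\ge\pi_0(\theta_0+\theta_1)>\pi_0\Delta$ and likewise for $\mathbb P(Y=0)$. Some restriction on the prevalences is needed here: if $\theta_0=\theta_1=\frac12$, Majority Vote with $R$ odd is exactly fair by symmetry.

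## 3 Theoretical Analysis

Our first result locates the transition between the regime of Lemma 2.3 and exact parity.

**Theorem 3.1 (Arbitrary rules).** Fix $\eta\in(0,1)$. Eventually:

1. $\Gamma^{\rm det}(\varepsilon)\le e^{-cR}$ for every $\varepsilon\ge2^{-(2-\eta)2^R}$.
2. For $\varepsilon\le2^{-(2+\eta)2^R}$, every $\varepsilon$-fair deterministic rule is constant.

The critical crowd size for a tolerance $\varepsilon$ is thus $\log_2\log_2(1/\varepsilon)-1+o(1)$.

Next we require monotonicity. For independent Bernoulli($q$) variables $b_i$, define

$$Q_q(\mu)=\Pr\Big(\sum_{i\ge1}2^{-i}b_i\ge1-\mu\Big).$$

This is a continuous increasing bijection of $[0,1]$, known as the success probability of bold play (Dubins and Savage, 1965). Suppose $\theta_0<\theta_1$; the opposite case follows by exchanging the two labels. Set

$$\alpha=\frac{\theta_1-\theta_0}{1-\theta_0},\qquad q=1-\min\operatorname{supp}\mathcal K_0,\qquad\lambda=Q_q^{-1}(\alpha),\qquad N_R=\binom R{\lfloor R/2\rfloor}.$$

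**Theorem 3.2 (Monotone rules).** Assume $\pi_0<\pi_1$ and $\theta_0<\theta_1$. Fix $\kappa>0$ and let $\varepsilon=2^{-\kappa N_R}$. Eventually:

1. If $\kappa<2-\lambda$, then $\Gamma^{\rm mon}(\varepsilon)\le e^{-cR}$.
2. If $\kappa>2-\lambda$, then $\Gamma^{\rm mon}(\varepsilon)\ge c$.
3. If $\kappa>2$, every $\varepsilon$-fair monotone rule is constant.

**Theorem 3.3 (Weighted majority votes).** There is $c_1>0$ such that, for every fixed $\eta>0$, eventually:

1. $\Gamma^{\rm wmv}(\varepsilon)\le e^{-cR}$ for every $\varepsilon\ge2^{-c_1R^2}$.
2. For $\varepsilon\le2^{-(2+\eta)R^2}$, every $\varepsilon$-fair weighted majority vote is constant.

**Interpretations.** Almost all profiles are near-ties, and competent annotators rarely produce a near-tie. The labels of these profiles can therefore be chosen freely at almost no cost in accuracy. Theorem 3.1 says that each such choice buys one full bit of parity.

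A monotone rule has about $N_R$ free choices per group. To reach parity optimally, however, it must accept a fraction $\alpha$ of the negative tasks of the smaller group, together with every profile above the accepted ones. The least wasteful way to do so is to consult the weakest annotators in lexicographic order. This uses up a fraction $\lambda$ of that group's free choices.

The impossibility statements are proved in Appendix B and the existence statements in Appendices C–E.

## 4 Construction of the Deterministic Rules

This section describes the rules behind Theorems 3.1 and 3.2. We draw a deterministic rule at random and later show that it is fair with positive probability. This auxiliary randomness, written $\mathsf P,\mathsf E$, is used only in the proof.

Let $\mathrm{Maj}(w)=\mathbb I\{|w|>R/2\}$. The *quota rules*

$$g_\tau(w)=\mathbb I\Big\{|w|+\sum_r2^{-r}w_r\ge\tau\Big\}$$

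form a nested family that contains Maj and changes one profile at a time.

**Roles of the annotators.** Fix a large integer $d$ and a small $\delta>0$, and let $\ell=\lfloor\delta R\rfloor$. Split the crowd into a set $J$ of $d$ annotators, 30 *referees*, and a set $S$ of the remaining annotators. Choose disjoint $S_+,S_-,S_\circ\subset S$ of sizes $\ell,\ell,2\ell$. Let $\gamma>0$ be such that both $\mathcal K_a$ have mean at least $\frac12+\gamma$. The set of near-ties is

$$M=\big\{w:\ \big||w_S|-|S|/2\big|\le\gamma|S|/2\big\}.$$

**Templates.** A *template* is a set $F$ of *free* profiles together with a Boolean function $b$ that vanishes on $F$. Its *completions* are the functions $b+\mathbb I_{F'}$ with $F'\subseteq F$. A *$J$-cube* is a set obtained by fixing all votes outside $J$. The template is *admissible* if no $J$-cube lies inside $F$ and some $J$-cube contains two non-free profiles on which $b$ differs.

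**Blocks.** A *block* on $S'\subseteq S$ is a set of patterns $v\in\{0,1\}^{S'}$, shared as evenly as possible among the referees. A pattern $v$ assigned to referee $j$ defines the *cell*

$$\mathsf C_v=\{w:\ w_{S'}=v,\ w_j=1\}.$$

We use two blocks, both of which are antichains.

- The *coarse block* lives on $S_+\cup S_-\cup S_\circ$. Its patterns equal 1 on $S_+$, equal 0 on $S_-$, and have $\ell$ ones in $S_\circ$. There are at least $2^\ell$ of them.
- The *fine block* lives on $S$. Its patterns have $\lfloor|S|/2\rfloor$ ones, equal 0 on $d$ fixed members of $S_+$, and equal 1 on $d$ fixed members of $S_-$. There are at least $c2^R/\sqrt R$ of them.

To *plant* a block in a template, set $b(w)=1$ if $w_{S'}$ is strictly above a pattern, and $b(w)=0$ if it is below or equal to a pattern. All these profiles cease to be free.

**Step 1: choose templates.** The template $(F_0,b_\tau)$ of group 0 has a tuning parameter $\tau$, which does not affect $F_0$.

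- *Arbitrary rules.* Outside $M$, group 0 uses $g_\tau$ and group 1 uses Maj. In both groups, a profile of $M$ on which $J$ is unanimous receives the vote of $J$. All other profiles of $M$ are free.
- *Monotone rules.* Group 1 uses Maj with the level $\lfloor R/2\rfloor$ free. For group 0, fix $\mu\in(\lambda,1)$ with $\kappa<2-\mu$. Let $\sigma$ sort the annotators by increasing $p_r(0)$, and put $\operatorname{lex}(w)=\sum_i2^{-i}w_{\sigma(i)}$. For $\tau\in[1-\mu,1]$, take
$$b_\tau=\max\big(\mathrm{Maj},\mathbb I\{\operatorname{lex}\ge\tau\}\big),\qquad F_0=\{w:|w|=\lfloor R/2\rfloor,\ \operatorname{lex}(w)<1-\mu\}.$$

**Step 2: plant.** In group 1, plant the fine block and then the coarse block. Let $F_1$ be the remaining free set. Restrictions of fine patterns are incomparable with coarse patterns, so the second planting does not touch the fine cells.

**Step 3: draw.** Complete both templates uniformly at random. In group 1, also switch each cell to 1 with probability $\frac12$. All these choices are independent. Call the resulting rule $(f_0,f_1)$.

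The parameter $\tau$ centers the gap to exponential precision, and the coarse block controls its law at intermediate scales. At the smallest scales, the free profiles supply the entropy and the fine block supplies Fourier decay.

## 5 Illustration

Take the parameters of the synthetic dataset of Singer et al. (2026), with every annotator labeling every task:

$$\pi_1=0.6,\qquad(\theta_0,\theta_1)=(0.4,0.6),\qquad\mathcal K_0=\mathcal U[0.5,1],\qquad\mathcal K_1=\mathcal U[0.6,1].$$

As $\log_2(1/\varepsilon)/2^R$ crosses 2, the limiting risk of the best fair deterministic rule jumps from $0.08$ to $0.48$.

For monotone rules, $\alpha=\frac13$ and $Q_{1/2}$ is the identity, so optimal accuracy is lost at $\frac53N_R$ bits of parity. If $\mathcal K_0$ is replaced by $\mathcal U[\frac23,1]$, then $Q_{1/3}(\frac12)=\frac13$ and the threshold falls to $\frac32N_R$. Screening out weak annotators thus lowers the precision that an accurate monotone rule can reach with a crowd of given size.

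## 6 Conclusion

We determined the tolerance at which fair aggregation begins to need randomization. The leading constant is exact for arbitrary and monotone rules. For weighted majority votes we obtained only the order. The results are asymptotic and assume known, independently drawn skills. They establish existence and do not provide an efficient search procedure.

## Impact Statement

Deterministic labels are easier to reproduce and contest. They are not necessarily less arbitrary, since the rules above settle near-ties in whichever way balances the groups. In practice, the attainable gap is also limited by how well the skills are estimated.

## References

- Agarwal, S. and Deshpande, A. On the power of randomization in fair classification and representation. *FAccT*, 2022.
- Borgs, C., Chayes, J., and Pittel, B. Phase transition and finite-size scaling for the integer partitioning problem. *Random Struct. Algorithms*, 2001.
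- Cotter, A., Gupta, M., and Narasimhan, H. On making stochastic classifiers deterministic. *NeurIPS*, 2019.
- Cover, T. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.
- Denis, C., Elie, R., Hebiri, M., and Hu, F. Fairness guarantees in multi-class classification with demographic parity. *JMLR*, 2024.
- Dubins, L. and Savage, L. *How to Gamble If You Must*. McGraw-Hill, 1965.
- Dvoretzky, A., Wald, A., and Wolfowitz, J. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.
- Ellis, D., Keller, N., and Lifshitz, N. On a biased edge isoperimetric inequality for the discrete cube. *J. Combin. Theory A*, 2019.
- Karmarkar, N., Karp, R., Lueker, G., and Odlyzko, A. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.*, 1986.
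- Katona, G. A theorem of finite sets. In *Theory of Graphs*, 1968.
- Kaufman, R. On Hausdorff dimension of projections. *Mathematika*, 1968.
- Kleitman, D. On Dedekind's problem: the number of monotone Boolean functions. *Proc. AMS*, 1969.
- Kleitman, D. and Winston, K. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- Kruskal, J. The number of simplices in a complex. In *Mathematical Optimization Techniques*, 1963.
- Näslund, M. and Russell, A. Extraction of optimally unbiased bits from a biased source. *IEEE Trans. Inf. Theory*, 2000.
- Noarov, G. and Roth, A. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
- Shmerkin, P. On the exceptional set for absolute continuity of Bernoulli convolutions. *GAFA*, 2014.
- Singer, G., Gruffaz, S., Vo Van, O., Vayatis, N., and Kalogeratos, A. Optimal fair aggregation of crowdsourced noisy labels using demographic parity constraints. arXiv:2601.23221, 2026.
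- Solomyak, B. On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.*, 1995.
- Stein, E. *Harmonic Analysis*. Princeton University Press, 1993.

## A Proof of Lemma 2.3

After averaging over the skills, the votes are i.i.d. given $(Y,A)$, with a fixed accuracy in $[\frac12+\gamma,1)$. Also, $m_a(w)\le\prod_rp_r(a)$. By Hoeffding's inequality, Markov's inequality and Borel–Cantelli, the following quantities are therefore eventually exponentially small in $R$:

- the error of Maj in each group;
- $\max_{a,w}m_a(w)$;
- $m_a(M')$, where $M'=M\cup\{w_{S_+}\equiv1\}\cup\{w_{S_-}\equiv0\}$.

Let $e_a(f)$ be the error of $f$ in group $a$. Since $e_a(f)\ge|m_a(f)-\theta_a|$, every $\varepsilon$-fair rule satisfies

$$e_0(f_0)+e_1(f_1)\ge\Delta-\varepsilon.\tag{1}$$

This gives the lower bound.

If $g\ge\mathrm{Maj}$ or $g\le\mathrm{Maj}$ pointwise, the two disagree with probability $|m_a(g)-m_a(\mathrm{Maj})|$. Hence

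$$e_a(g)\le|m_a(g)-\theta_a|+2e_a(\mathrm{Maj}).\tag{2}$$

Take $f_1=\mathrm{Maj}$. Move $f_0$ from Maj along the quota rules, interpolating linearly between consecutive ones, until the gap is at most $\varepsilon$. Then (2) gives the upper bound. Consecutive rates differ by at most $e^{-c_0R}$, so no interpolation is needed when $\varepsilon\ge e^{-c_0R}$. ∎

## B Proofs of the Impossibility Statements

For $h:\{0,1\}^n\to\mathbb R$, let $G_h(p)=\sum_wh(w)P_p(w)$ be its multilinear extension. Then $m_a(f)=G_{\tilde f}(p(a))$, where $\tilde f(w)=\theta_af(w)+(1-\theta_a)f(\bar w)$. By the triangle inequality,

$$\max_w|\theta_ah(w)\pm(1-\theta_a)h(\bar w)|\ge|2\theta_a-1|\,\|h\|_\infty.\tag{3}$$

**Lemma B.1.** If $p$ consists of $n$ distinct skills, $h\ne0$ and $0<s<1$, then

$$\mathbf E|G_h(p)|^{-s}\le\Big(\frac{2B}{1-s}\Big)^n\|h\|_\infty^{-s}.$$

*Proof.* Let $u$ be affine with $\max(|u(0)|,|u(1)|)=1$. For $t<1$, the set $\{x\in[0,1]:|u(x)|\le t\}$ has length at most $2t$. The densities are bounded by $B\ge1$, so

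$$\mathbf E|u(p_r)|^{-s}\le1+\int_1^\infty2By^{-1/s}\,dy\le\frac{2B}{1-s}.$$

Choose $w^*$ with $|h(w^*)|=\|h\|_\infty$. By this bound, integrating over $p_r$ costs at most a factor $2B/(1-s)$ compared with substituting $p_r=w_r^*$. Do this for each $r$ in turn. ∎

**Lemma B.2.** Almost surely, every nonconstant deterministic rule has a nonzero gap. Moreover, let $\mathcal F_0,\mathcal F_1$ be families of Boolean functions that do not depend on the skills, with $|\mathcal F_0||\mathcal F_1|\le2^\Lambda$ and $\Lambda\ge R^2$. For fixed $\eta>0$, eventually every nonconstant rule in $\mathcal F_0\times\mathcal F_1$ has gap above $2^{-(1+\eta)\Lambda}$.

*Proof.* The signed gap is the multilinear extension, in $2R$ skills, of $(w,w')\mapsto\tilde f_1(w)-\tilde f_0(w')$. The values of this function lie in a finite set that depends only on $\theta_0,\theta_1$. The map $f\mapsto\tilde f$ fixes constants and is injective by (3). So for a nonconstant rule, some value has modulus at least $c$.

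Lemma B.1 now gives the first claim. With $s=1-1/R$, it also gives

$$\mathbf P(\text{gap}\le\varepsilon)\le C(2BR)^{2R}\varepsilon^{1-1/R}.$$

A union bound and Borel–Cantelli give the second claim. ∎

There are $2^{2^R}$ Boolean functions and at most $2^{R^2+1}$ threshold functions (Cover, 1965). This proves **Theorems 3.1(2) and 3.3(2)**.

For monotone rules, let $k'=\lfloor R/2-R^{0.55}\rfloor$.

**Lemma B.3.** Uniformly in $\mu\in[0,1]$, at most $2^{(1-\mu+o(1))N_R}$ monotone Boolean functions equal 1 on at least a fraction $\mu$ of level $k'$.

*Proof.* Reveal $f$ on the levels outside $(k',R-k')$. By Hoeffding's inequality, they contain $o(N_R)$ profiles. Call a profile *undetermined* if monotonicity and the revealed values do not force its value. As long as some undetermined profile has at least $R^{3/4}$ undetermined profiles above it, reveal the first such profile in a fixed order.

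Each answer 1 determines at least $R^{3/4}$ profiles, so there are at most $2^RR^{-3/4}$ such answers. The whole run can be reconstructed from the initial values and the set of profiles answered 1. The number of runs is therefore at most

$$2^{o(N_R)+O(2^RR^{-3/4}\log R)}=2^{o(N_R)}.$$

It remains to show that the final undetermined set $U$ has size at most $(1-\mu+o(1))N_R$. Let a uniformly random maximal chain meet $U$ in $n_U$ profiles. Then $\mathsf En_U\ge|U|/N_R$. A profile between two members of $U$ belongs to $U$, so the chain leaves $U$ at most once. Given that it passes through $w\in U$, its next profile is uniform among at least $R/3$ candidates, of which fewer than $R^{3/4}$ lie in $U$. Counting exits gives

$$(1-3R^{-1/4})\,\mathsf En_U\le\mathsf P(n_U>0).$$

A chain can meet $U$ only if $f=0$ at its profile of level $k'$. So the right side is at most $1-\mu$. ∎

Taking $\mu=0$ and applying Lemma B.2 proves **Theorem 3.2(3)**.

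**Proof of Theorem 3.2(2).** Choose a dyadic rational $\mu\in(0,\lambda)$ with $\kappa>2-\mu$, and choose $\alpha'\in(Q_q(\mu),\alpha)$. Put $q'=q-R^{-0.4}$. Let $\mathcal F_0$ consist of the monotone functions with mean at least $\alpha'$ under i.i.d. Bernoulli($q'$) votes. Let $\mathcal F_1$ consist of all monotone functions.

*The family $\mathcal F_0$ is small.* The density of a monotone function increases with the level. So each $f\in\mathcal F_0$ has density at least $\alpha'-o(1)$ on level $k=\lfloor q'R+R^{0.55}\rfloor$. Since $q\le\frac12$, we have $k\le k'$ for large $R$.

Membership in $\mathcal L=\{w:\sum_r2^{-r}w_r\ge1-\mu\}$ depends on boundedly many votes. The density of $\mathcal L$ tends to $Q_q(\mu)<\alpha'$ on level $k$ and to $\mu$ on level $k'$. Every member of $\mathcal L$ on level $k'$ lies above a member on level $k$.

We use the Kruskal–Katona theorem (Kruskal, 1963; Katona, 1968) in the following form. Among subsets of level $k$ of a given size, the one with the largest values of $\sum_r2^{-r}w_r$ has the fewest profiles of level $k'$ above it. It follows that $f$ has density at least $\mu-o(1)$ on level $k'$. By Lemmas B.3 and B.2, eventually every $\varepsilon$-fair rule in $\mathcal F_0\times\mathcal F_1$ is constant.

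*Accurate rules have $f_0\in\mathcal F_0$.* Suppose an $\varepsilon$-fair monotone rule has risk at most $\pi_0\Delta+\zeta$. By (1), $(\pi_1-\pi_0)e_1(f_1)\le\zeta+\varepsilon$. Thus $m_0(f_0)\ge\theta_1-C(\zeta+\varepsilon)$, and

$$\mathbb P(\hat Y=1\mid Y=0,A=0)\ge\frac{m_0(f_0)-\theta_0}{1-\theta_0}\ge\alpha-C(\zeta+\varepsilon).$$

Under this conditioning, vote $r$ has mean $1-p_r(0)\le q$. The number of means above $q'$ is binomial with expectation at most $BR^{0.6}$, so it is eventually at most $R^{0.7}$. Lowering these means to $q'$ costs $O(R^{0.7}R^{-0.8})$ in Kullback–Leibler divergence, hence $o(1)$ in total variation. Raising the other means to $q'$ can only increase the mean of $f_0$.

For a small fixed $\zeta>0$, we conclude that $f_0\in\mathcal F_0$, so the rule is constant. But constant rules have risk above $\pi_0\Delta+\zeta$ when $\zeta$ is small. Hence $\mathcal R^{\rm mon}(\varepsilon)>\pi_0\Delta+\zeta$, and Lemma 2.3 finishes the proof. ∎

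## C Three Fourier Lemmas

Integration by parts shows that every skill satisfies

$$|\mathbf Ee^{itp_r(a)}|\le\min(1,B/|t|)\le B|t|^{-s}\qquad(0<s<1).\tag{4}$$

For a block, let $\chi(\xi)=\prod_v|\cos(\xi m_1(\mathsf C_v)/2)|$. This is the modulus of the characteristic function of the mass of a uniformly random set of cells.

**Lemma C.1 (Decay).** There is a constant $C_1$ with the following property. Consider a block on $n$ annotators with at least $\nu$ patterns per referee, and an integer $H\ge1$. With probability at least $1-(30+8H)2^{-n}$,

$$\chi(\xi)\le|\xi|^{-2/H}\qquad\text{whenever }C_1^n\le|\xi|\le(3H+1)^\nu.$$

*Proof.* Write $\chi=\prod_j\chi_j$, grouping the factors by referee. Let $h(v)$ be independent copies of $\mathrm{Bin}(2H,\frac12)-H$ on the patterns of referee $j$, and zero elsewhere. Then

$$\chi_j(\xi)^{2H}=\mathsf E\exp\Big(i\xi\sum_vh(v)m_1(\mathsf C_v)\Big).$$

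The sum is affine in the skill $p_j=p_j(1)$. Its slope is $G_{h'}(p_{S'})$, where $h'(v)=\theta_1h(v)-(1-\theta_1)h(\bar v)$. By (4), integrating over $p_j$ gives

$$\mathbf E_{p_j}\chi_j(\xi)^{2H}\le\mathsf P(h=0)+B|\xi|^{-1/2}W_j,\qquad W_j=\mathsf E\big[|G_{h'}(p_{S'})|^{-1/2};\,h\ne0\big].$$

The variable $W_j$ does not depend on $\xi$. By (3) and Lemma B.1, $\mathbf EW_j\le C(4B)^n$. So outside an event of probability $30\cdot2^{-n}$, all $W_j$ are at most $C(8B)^n$. Condition on such a value of $p_{S'}$.

Since $\binom{2H}H4^{-H}\le(3H+1)^{-1/2}$, we have $\mathsf P(h=0)\le(3H+1)^{-\nu/2}$. Choose $C_1\ge2$ large, independently of $n,\nu,H$. On $\mathcal I=[C_1^n,2(3H+1)^\nu]$ we then have $\mathbf E_{p_j}\chi_j(\xi)^{2H}\le\xi^{-1/3}$. The 30 referees are independent, so

$$\mathbf E\int_{\mathcal I}\xi^8\chi(\xi)^{2H}\,d\xi\le\int_{\mathcal I}\xi^{-2}\,d\xi\le2^{-n}.$$

The cells are disjoint, so $\chi^{2H}$ is $2H$-Lipschitz. If the conclusion fails at some $\xi_0>0$, then $\chi^{2H}\ge\xi_0^{-4}/2$ on $[\xi_0,\xi_0+\xi_0^{-4}/(4H)]$. The integral is then at least $1/(8H)$, which has probability at most $8H2^{-n}$. ∎

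Let $\mathbf E_J$ denote integration over the skills of the annotators in $J$.

**Lemma C.2 (Decorrelation).** Let $f$ be a uniform completion of an admissible template $(F,b)$, and let $\Phi(\xi)=\mathsf Ee^{i\xi m_a(f)}$. For $\xi,\xi'\in[X,2X]$ with $X>0$, and $0<s<1$,

$$\mathbf E\Big|\mathbf E_J\big[\Phi(\xi)\overline{\Phi(\xi')}\big]\Big|\le L\Big(X^{-s}+2^{-|F|}\min\{1,|\xi-\xi'|^{-s}\}\Big),\qquad L=C\Big(\frac{2B}{1-s}\Big)^R.$$

*Proof.* Let $f'$ be an independent completion and put $u=\xi f-\xi'f'$. Then $\Phi(\xi)\overline{\Phi(\xi')}=\mathsf Ee^{im_a(u)}$.

For $r\in J$, let $\partial_ru$ be the value of $u$ at $w_r=1$ minus its value at $w_r=0$. The phase $m_a(u)$ is affine in $p_r(a)$. Its slope is the multilinear extension of $\theta_a\partial_ru(w)-(1-\theta_a)\partial_ru(\bar w)$. Applying (4), Lemma B.1 and (3) gives

$$\mathbf E\big|\mathbf E_Je^{im_a(u)}\big|\le\min\big\{1,\,L\|\partial_ru\|_\infty^{-s}\big\}.$$

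Suppose $f\ne f'$. Then $f-f'$ is nonconstant on some $J$-cube, because every $J$-cube contains a non-free profile. So $\partial_rf\ne\partial_rf'$ somewhere, for some $r\in J$. Both take values in $\{-1,0,1\}$, hence $\|\partial_ru\|_\infty\ge X$.

The case $f=f'$ has probability $2^{-|F|}$. By admissibility, $\partial_rf\not\equiv0$ for some $r\in J$, and then $\|\partial_ru\|_\infty=|\xi-\xi'|$. ∎

Fix $\psi(x)=c_\psi(1-x^2)\big(\sin(Kx)/(Kx)\big)^6$. For large $K$ its integral is positive, and we choose $c_\psi>0$ so that $\int\psi=1$. Then $\psi\le0$ outside $[-1,1]$. Its Fourier transform $\hat\psi$ is even, bounded, Lipschitz and supported in $[-6K,6K]$, with $\hat\psi(0)=1$.

**Lemma C.3 (Hitting a target).** Let $Z$ be a random variable with $|Z|\le\rho$ and characteristic function $\Phi$. Suppose that $|\Phi(\xi)|\le\xi^{-2}$ for $T\le|\xi|\le\Xi$, where $\Xi\ge T^3$ and $\rho+1/T$ is below a small absolute constant. Then there is $x^*$ with $|x^*|\le\rho+1/T$ and the following property. If $|x-x^*|\le T^{-3}$, $0<\varepsilon\le T^{-3}$, and

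$$I=\int_{|\xi|>\Xi}\hat\psi(\varepsilon\xi)\Phi(\xi)e^{-i\xi x}\,d\xi$$

satisfies $|I|\le1$, then $\mathsf P(|Z-x|\le\varepsilon)>0$.

*Proof.* Let $V$ be independent of $Z$ with characteristic function $(1-|\xi|)_+$. The variable $Z+T^{-3}V$ has density

$$g(y)=\frac1{2\pi}\int(1-T^{-3}|\xi|)_+\Phi(\xi)e^{-i\xi y}\,d\xi.$$

Its modulus is at most $\rho+1/T$ with probability at least $\frac12$. Hence $g(x^*)\ge2$ for some $|x^*|\le\rho+1/T$. We compare $g(x^*)$ with

$$\mathsf E\Big[\frac1\varepsilon\psi\Big(\frac{Z-x}\varepsilon\Big)\Big]=\frac1{2\pi}\int\hat\psi(\varepsilon\xi)\Phi(\xi)e^{-i\xi x}\,d\xi.$$

On $|\xi|\le T$ the two integrands differ by $O(|\xi|T^{-3})$. On $T\le|\xi|\le\Xi$ both are $O(\xi^{-2})$. The expectation is therefore at least $2-O(1/T)-|I|/(2\pi)>0$. The claim follows because $\psi\le0$ outside $[-1,1]$. ∎

## D Proof of Theorems 3.1(1) and 3.2(1)

Put $\varepsilon=2^{-(2-\eta)2^R}$ in the first case and $\varepsilon=2^{-\kappa N_R}$ in the second. By Lemma 2.3, it suffices to find an $\varepsilon$-fair rule of the required class with risk at most $\pi_0\Delta+e^{-cR}$. We use the construction of Section 4.

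### D.1 Properties of the construction

*Free profiles.* A profile touched by the fine block has $d$ specified ones or $d$ specified zeros. The same holds for the coarse block with $\ell$ in place of $d$. Planting thus touches at most a fraction $2^{1-d}+o(1)$ of the cube, and of its middle level. So $|F_0|+|F_1|$ is at least $(2-6\cdot2^{-d}-o(1))2^R$ in the first case and $(2-\mu-2^{1-d}-o(1))N_R$ in the second. For $d$ large enough,

$$\varepsilon\ge2^{-|F_0|-|F_1|}.\tag{5}$$

*Admissibility.* Planting touches whole $J$-cubes. In the first case, the top and bottom of a $J$-cube are never free, and they have different values in any untouched $J$-cube of $M$.

In the second case, no $J$-cube lies within one level. Choose a $J$-cube whose bottom has level $\lfloor R/2\rfloor-1$ and is untouched (group 1) or has $\operatorname{lex}<1-\mu$ (group 0). Its bottom and top are non-free, with values 0 and 1. This argument and (5) hold for every permutation $\sigma$.

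*Monotonicity.* In the second case, all completions of the templates of Step 1 are monotone. Planting a block and switching some of its cells amounts to two operations. The first sets the function to 0 on a down-set. The second sets it to 1 on an up-set, made of the selected cells and the profiles strictly above a pattern. Both preserve monotonicity.

*Accuracy.* Outside $M$, the votes in $S$ already decide the majority, and the fine block can only confirm it. The coarse block touches only $M'$. Hence $f_1=\mathrm{Maj}$ outside $M'$, so $e_1(f_1)\le e^{-cR}$.

Outside $M$, the function $f_0$ agrees with a rule pointwise comparable to Maj. If $(f_0,f_1)$ is $\varepsilon$-fair, then $|m_0(f_0)-\theta_1|\le e^{-cR}$, and (2) gives $e_0(f_0)\le\Delta+e^{-cR}$. So every $\varepsilon$-fair outcome has the required risk. It remains to show that one exists.

### D.2 Decay from the blocks

Set

$$T=C_1^{4\ell},\qquad H=\lceil2^{R^{2/3}}\rceil,\qquad\Xi=2^{HR^2},$$

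and choose $\delta$ so that $T^3\le e^{c_0R}$. Apply Lemma C.1 to the coarse block with parameter 1 and to the fine block with parameter $H$. For large $R$, the first range contains $[T,\Xi]$, because $HR^2=2^{o(R)}$. The second contains $[\Xi,12K/\varepsilon]$, because $\nu\log_2H\ge c2^RR^{1/6}$. The failure probabilities are summable, so eventually the following event $\mathcal E$ holds:

$$\chi_{\rm coarse}(\xi)\le\xi^{-2}\ \text{ on }[T,\Xi],\qquad\chi_{\rm fine}(\xi)\le\xi^{-2/H}\ \text{ on }[\Xi,12K/\varepsilon].$$

Neither $\mathcal E$ nor the masses of the cells depend on the skills in $J$.

### D.3 High frequencies

Fix $\tau$, and in the second case a permutation $\sigma$, independently of the skills. The signed gap $m_1(f_1)-m_0(f_0)$ has characteristic function $\Phi_{\rm cells}\Phi_1\overline{\Phi_0}$, where $\Phi_a$ is as in Lemma C.2 and $|\Phi_{\rm cells}|=\chi_{\rm coarse}\chi_{\rm fine}$. Let

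$$I=\int_{|\xi|>\Xi}\hat\psi(\varepsilon\xi)\,\Phi_{\rm cells}(\xi)\Phi_1(\xi)\overline{\Phi_0(\xi)}\,d\xi.$$

For $\Xi\le X\le6K/\varepsilon$, let $I_X$ be the part of this integral over $[X,2X]$.

Expand $|I_X|^2$ and integrate first over the skills in $J$. The two groups have independent skills, so Lemma C.2 applies to each of them. With $s=1-1/H$ and $\omega=\min\{1,|\xi-\xi'|^{-s}\}$,

$$\mathbf E\big[\mathbb I_{\mathcal E}|I_X|^2\big]\le CL^2X^{-4/H}\iint_{[X,2X]^2}\prod_{a=0}^1\big(X^{-s}+2^{-|F_a|}\omega\big)\,d\xi\,d\xi'.$$

Expanding the product gives three kinds of terms:

- The term $X^{-2s}$ contributes $X^{2/H}$.
- The two cross terms contribute $O(HX^{2/H})$.
- Since $2s\ge\frac32$, the last term contributes $O(2^{-|F_0|-|F_1|}X)$, which is $O(1)$ by (5).

Therefore $\mathbf E[\mathbb I_{\mathcal E}|I_X|^2]\le CHL^2X^{-2/H}$. There are $O(2^R)$ dyadic ranges, negative frequencies contribute complex conjugates, and $L=2^{O(R^{5/3})}$. By Minkowski's inequality,

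$$\mathbf E\big[\mathbb I_{\mathcal E}|I|^2\big]\le2^{O(R^{5/3})}\,\Xi^{-2/H}\le2^{-R^2}.$$

Group 0 has at most $R!\,(2^R+1)$ possible templates. By a union bound, eventually $|I|\le1$ for all of them at once. We may therefore let $\sigma$ and $\tau$ depend on the skills.

### D.4 Centering

Write $f_0=b_\tau+\mathbb I_{F'}$ with $F'\subseteq F_0$. The signed gap equals $Z-x_\tau$, where

$$Z=m_1(f_1)-\theta_1-m_0(F'),\qquad x_\tau=m_0(b_\tau)-\theta_1.$$

The law of $Z$ does not depend on $\tau$. We have $|Z|\le e^{-cR}$, and the characteristic function of $Z$ is bounded in modulus by $\chi_{\rm coarse}$. Lemma C.3 provides a point $x^*=o(1)$.

As $\tau$ varies, $x_\tau$ moves in steps of at most $e^{-c_0R}\le T^{-3}$. In the first case, its extreme values tend to $-\theta_1$ and $1-\theta_1$. In the second case, $p_{\sigma(i)}(0)\to1-q$ almost surely for each fixed $i$. Since $Q_q$ is continuous, the extreme values tend to

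$$\theta_0-\theta_1<0\qquad\text{and}\qquad(1-\theta_0)\big(Q_q(\mu)-\alpha\big)>0.$$

In both cases, some $\tau$ satisfies $|x_\tau-x^*|\le T^{-3}$. By Section D.3 and Lemma C.3, the rule is $\varepsilon$-fair with positive probability. ∎

## E Proof of Theorem 3.3(1)

Group 0 uses a quota rule $g_\tau$. Group 1 uses the first $4\ell$ annotators, where $\ell=\lfloor\delta R\rfloor$ for a new small $\delta$. Split their votes into $u\in\{0,1\}^{2\ell}$ and $y,v\in\{0,1\}^\ell$, and read $v$ as a binary integer $[v]$. Draw $\tau_1,\dots,\tau_\ell$ independently and uniformly from $\{0,\dots,2^\ell-1\}$, and set

$$f_1=\mathbb I\Big\{(\ell+2)2^{\ell+1}(|u|-\ell)+\sum_j(2^{\ell+1}-\tau_j)y_j+[v]\ge2^{\ell+1}\Big\}.$$

This weighted majority vote follows the majority of $u$ unless $|u|=\ell$. So eventually $e_1(f_1)\le e^{-cR}$, and $Z=m_1(f_1)-\theta_1$ satisfies $|Z|\le e^{-cR}$.

When $|u|=\ell$, the output is 0 if $|y|=0$ and 1 if $|y|\ge2$. If $y_j$ is the only one in $y$, the output is $\mathbb I\{[v]\ge\tau_j\}$. Hence

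$$Z=\text{const}+\sum_j\big(\beta_1z_jD_1(\tau_j)+\beta_0z_j^{-1}D_0(\tau_j)\big).$$

Here $z_j=p_j/(1-p_j)$, where $p_j$ is the skill of the annotator who casts $y_j$, and

$$\beta_k=\mathbb P(Y=k,|u|=\ell,y=0\mid A=1),\qquad D_k(t)=\mathbb P([v]\ge t\mid Y=k,A=1).$$

The characteristic function of $Z$ therefore satisfies $|\Phi(\xi)|^2=\Psi(\xi\beta_1,\xi\beta_0)$, with

$$\Psi(t_1,t_0)=\prod_j\Big|\mathsf E\exp\big(it_1z_jD_1(\tau_j)+it_0z_j^{-1}D_0(\tau_j)\big)\Big|^2.$$

Since $\beta_0,\beta_1$ depend on the $p_j$, we bound $\Psi$ uniformly in its arguments.

By the strong law of large numbers, eventually $\prod_{r\le4\ell}(1-p_r(1))\ge C^{-\ell}$. This implies $\beta_k\ge C^{-\ell}$ and $1\le z_j\le C^\ell$. It also implies that every value of $v$ has probability at least $C^{-\ell}$ under both labels. Condition on skills of the $v$-annotators that have this last property.

Fix $t_0,t_1\ge C_2^\ell$, and expand the $j$-th factor of $\Psi$ using two independent copies of $\tau_j$. They coincide with probability $2^{-\ell}$. Otherwise the phase is $a_1z_j+a_0/z_j$, where $a_0,a_1$ have the same sign and modulus at least $(C_2/C)^\ell$. Its second derivative in $p_j$ is

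$$2a_1(1-p_j)^{-3}+2a_0p_j^{-3},$$

which has modulus at least $(C_2/C)^\ell$.

Van der Corput's lemma (Stein, 1993, Chapter VIII) gives $|\mathbf Ee^{i\varphi(p_j)}|\le CB(\inf|\varphi''|)^{-1/2}$ for a smooth real phase $\varphi$. For $C_2$ large, each factor of $\Psi$ thus has mean at most $2^{1-\ell}$. The $p_j$ are independent, so

$$\mathbf E\Psi(t_1,t_0)\le2^{-\ell(\ell-1)}.$$

Let $\Xi=2^{\ell^2/20}$, and cover $[C_2^\ell,\Xi]^2$ by a grid of mesh $\Xi^{-5}$. The probability that $\Psi>\Xi^{-5}$ at some grid point is $O(\Xi^{17}2^{-\ell(\ell-1)})$, which is summable. Since $\Psi$ is eventually $C^\ell$-Lipschitz, eventually $\Psi\le\Xi^{-4}$ on the whole square. Consequently, for a constant $C_3$ that does not depend on $\delta$,

$$|\Phi(\xi)|\le\xi^{-2}\qquad\text{for }T:=C_3^\ell\le|\xi|\le\Xi.$$

Choose $\delta$ so that $T^3\le e^{c_0R}$, and apply Lemma C.3 with $\varepsilon=6K/\Xi$. For this value, $I=0$. The numbers $m_0(g_\tau)-\theta_1$ run from $-\theta_1$ to $1-\theta_1$ in steps of at most $T^{-3}$, so one of them lies within $T^{-3}$ of $x^*$.

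Some pair $(g_\tau,f_1)$ is therefore $\varepsilon$-fair, with $\varepsilon\le2^{-c_1R^2}$. By (2), its risk is at most $\pi_0\Delta+e^{-cR}$. Lemma 2.3 completes the proof. ∎
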